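# THE OPTIMAL BURN-IN OF ACCELERATED COMPOSITE OPTIMIZATION UNDER GRADIENT-DEPENDENT CURVATURE

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider convex composite problems whose smooth part satisfies $\|\nabla^2f(x)\|\le\ell(\|\nabla f(x)\|)$. A recent accelerated proximal method solves them in $O(T_\ell+R\sqrt{\ell(\tau_\star)/\varepsilon})$ iterations, where $\tau_\star$ is the norm of the smooth gradient at a solution and the burn-in $T_\ell$ depends on the initial gap. We determine the whole complexity. For every $\ell,\tau_\star,R$ and $\varepsilon$, we give an explicit bound that does not involve the initial gap. We prove that it is optimal up to universal constants among all methods, including randomized ones, that evaluate $f$ only at feasible points. For $\ell(s)=L_0+L_1s$, the known burn-in $L_1R\log\Delta$, where $\Delta$ is the normalized initial gap, improves to the optimal order $L_1R\sqrt{\log\min\{L_1R,\log\Delta\}}$. If infeasible queries are allowed, this burn-in can be removed entirely. Feasibility therefore has a provable cost, which is absent under Lipschitz smoothness.

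**Keywords** composite optimization, gradient-dependent smoothness, oracle complexity

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),$$
with $f$ convex and $C^2$, and $h$ proper, closed and convex. The Hessian of $f$ is bounded by a function $\ell$ of its gradient norm (Assumption 1).

Anonymous (2026) identified $\ell(\tau_\star)$, with $\tau_\star=\|\nabla f(x^\star)\|$, as the relevant curvature. Their Theorems 9 and 15 give the complexity $O(T_\ell+R\sqrt{\ell(\tau_\star)/\varepsilon})$, and their Theorem 17 matches its second term. The first term is not matched. It depends on the initial gap and on values of $\ell$ far from $\tau_\star$, and it can dominate at any fixed accuracy.

We show that the right complexity, for a bound $\tau\ge\tau_\star$, is
$$\mathcal N_\varepsilon:=\inf_{S>0}\left\{\frac{R^2}{r(S)^2}+R\sqrt{I_\varepsilon(S)}\right\},\tag{1}$$
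where
$$r(s):=\int_0^s\frac{du}{\ell(\tau+u)},\qquad P(s):=\int_0^sr(u)\,du,\qquad I_\varepsilon(S):=\int_\varepsilon^\infty\frac{\ell\big(\tau+\min\{S,P^{-1}(\delta)\}\big)}{\delta^2}\,d\delta .$$
The first term in (1) pays for gradients farther than $S$ from $\nabla f(x^\star)$. The second adds up the curvature over the remaining gap scales. The sum is under the square root because all scales share one distance budget $R^2$.

**Table 1:** First-order complexity bounds. For affine $\ell$ we write $L=L_0+L_1\tau_\star$ and $\Delta=L_1^2\Delta_0/L$, where $\Delta_0$ bounds the initial gap, and assume $\varepsilon\le L/L_1^2$, $L_1R\ge3$ and $\Delta\ge16$.

| Work | $\ell$ | Complexity | Composite |
|---|---|---|---|
| Tyurin (2026) | affine | $O(R\sqrt{L/\varepsilon}+L_1R\log\Delta)$ | no |
| Rudomanov et al. (2026); Descending Everest IV (2026) | affine | $\Theta(R\sqrt{L/\varepsilon}+L_1R)$ | no |
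| Anonymous (2026) | general | $O(R\sqrt{\ell(\tau_\star)/\varepsilon}+T_\ell)$ | yes |
| Anonymous (2026) | affine | $O(R\sqrt{L/\varepsilon}+L_1R\log\Delta)$ | yes |
| **This paper**, feasible queries | general | $\Theta(1+\mathcal N_\varepsilon)$ | yes |
| **This paper**, feasible queries | affine | $\Theta\big(R\sqrt{L/\varepsilon}+L_1R\sqrt{\log\min\{L_1R,\log\Delta\}}\big)$ | yes |
| **This paper**, arbitrary queries | affine | $O(R\sqrt{L/\varepsilon})$ | yes |

**Contributions.**

1. We give an accelerated proximal method with complexity $O(1+\mathcal N_\varepsilon)$ plus the logarithm of the initial residual (Theorem 6). It is not told $\ell$, $\tau_\star$ or $\varepsilon$, and it needs no bound on the initial gap. An iteration uses one gradient, one value of $F$ and two proximal steps.
2. A warm start removes the logarithm from the gradient count (Theorem 8).
3. We prove a matching lower bound for every $\ell$, with no growth or doubling condition (Theorem 11, the main result).
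4. For affine $\ell$ we determine the optimal dependence on the initial gap, and separate feasible from unrestricted queries (Corollaries 7 and 12, Theorem 9).

**Related work.** The affine model is due to Zhang et al. (2020) and the general one to Li et al. (2023). For $h=0$, accelerated rates were obtained by Vankov et al. (2025), Tyurin (2026) and Lobanov (2026), among others. Rudomanov et al. (2026) proved the lower bound $\Omega(R\sqrt{L_0/\varepsilon}+L_1R)$ and matched it up to a logarithm. The log-free bound appears in Descending Everest IV (2026). These results do not cover constraints, under which a large gradient can be almost normal to the feasible set, raising the curvature without offering descent. For composite problems, the closest work is Anonymous (2026). An adaptive proximal gradient method is analyzed with the same constant $L_0+L_1\tau_\star$ in TRAP (2026).

Several of our tools come from earlier work. Rudomanov et al. (2026) used the surplus in the convexity inequality at $x^\star$ to avoid dependence on the initial gap. Our iteration combines optimistic acceleration (Cutkosky, 2019; Kavis et al., 2019), momentum damping (Carmon et al., 2022), clipping of gradient differences (as in Zhao et al., 2026), and the serious and null steps of bundle methods. The lower bound follows the scheme of smoothed maxima (Guzmán & Nemirovski, 2015) and random rotations (Woodworth & Srebro, 2016). Rudomanov et al. (2026) also construct chains by conjugation, and the extra coordinate carrying $\tau$ is from Anonymous (2026). What is new in our construction is that this coordinate supplies curvature at all gap scales at once.

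## 2 Curvature Scales under Gradient-Dependent Smoothness

**Assumption 1.** For some continuous nondecreasing $\ell:[0,\infty)\to(0,\infty)$, we have $\|\nabla^2f(x)\|\le\ell(\|\nabla f(x)\|)$ on $\mathbb R^d$.

Throughout, $x_0\in\operatorname{dom}h$ and $\|x_0-x^\star\|\le R$ for a minimizer $x^\star$. Put $g_\star:=\nabla f(x^\star)$, which is the same for all minimizers (Anonymous, 2026, Proposition 2). Fix any $\tau\ge\tau_\star:=\|g_\star\|$. Besides $r$, $P$ and $I_\varepsilon$, we use
$$\lambda(s):=\ell(\tau+s),\qquad \Lambda:=\lambda\circ P^{-1},\qquad Q(s):=sr(s)-P(s)=\int_0^s\frac{u\,du}{\lambda(u)},$$
$$s(x):=\|\nabla f(x)-g_\star\|,\qquad D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
An *$\varepsilon$-solution* is a point with $F(x)-F^\star\le\varepsilon$. Logarithms are natural, and $\log_+t:=\log\max\{1,t\}$. The letters $c,C$ denote positive universal constants that may change between occurrences.

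The first lemma collects variants of known inequalities (Vankov et al., 2025, Lemma 2.7; Anonymous, 2026, Proposition 13). Every statement of the paper is proved in Appendix A.

**Lemma 2.** *For all $x,y\in\mathbb R^d$:*

- (a) $|r(s(x))-r(s(y))|\le\|x-y\|$.
- (b) $D(x^\star,y)\ge P(s(y))$.
- (c) *If $0<t\le\Gamma:=\|\nabla f(x)-\nabla f(y)\|$, then $D(x,y)\ge\Gamma t/\big(2\lambda(s(x)+t)\big)$.*

The second lemma replaces any regularity assumption on $\ell$. Part (c) says that the number of dyadic gap scales is itself controlled by $I_\varepsilon$.

**Lemma 3.** *Let $s,S,\rho>0$ and $t\ge1$.*

- (a) *We have $r(ts)\le tr(s)$ and $tP(s)\le P(ts)\le t^2P(s)$. Moreover,*
$$\frac s{\lambda(s)}\le r(s)\le\frac s{\lambda(0)},\qquad Q(s)\le\frac{sr(s)}2\le P(s)\le sr(s),\qquad r(s)^2=2\int_0^{P(s)}\frac{d\delta}{\Lambda(\delta)} .$$
- (b) *$I_\varepsilon$ is continuous and nondecreasing, and $\lambda(0)/\varepsilon\le I_\varepsilon(S)\le\lambda(S)/\varepsilon$. The upper bound is an equality if $P(S)\le\varepsilon$.*
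- (c) $\log_+(P(S)/\varepsilon)\le r(S)\sqrt{I_\varepsilon(S)}$ *and* $\log_+(\rho S/\varepsilon)\le(r(S)+2\rho)\sqrt{I_\varepsilon(S)}$.

## 3 Accelerated Proximal Gradient via Clipped Weights

In this section a subgradient $\xi_0\in\partial h(x_0)$ is given. Any proximal step produces such a pair. Let $v_0:=\nabla f(x_0)+\xi_0$, which we may assume is nonzero.

Algorithm 1 proposes a weight $a_k$ and clips it to $b_k$ after seeing the new gradient. It makes no attempt to keep the curvature bounded along its path. We use the convention $\rho/0=\infty$.

> **Algorithm 1** Accelerated proximal method with clipped weights
>
> **Require:** $x_0,\xi_0,R$, a budget $N\ge30$, and $A_0\ge0$ with $A_0(F(x_0)-F^\star)\le R^2$ (default $A_0=0$).
>
> Set $\rho=R\sqrt{30/N}$, $z_0=x_0$ and $a_0=\rho/\|v_0\|$. For $k=0,\dots,N-1$:
>
> 1. $w_k=\operatorname{prox}_{a_kh}(z_k-a_k\nabla f(x_k))$, $\quad y_k=\dfrac{A_kx_k+a_kw_k}{A_k+a_k}$, $\quad g_k=\nabla f(y_k)$.
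> 2. $b_k=\min\Big\{a_k,\dfrac{\rho}{4\|g_k-\nabla f(x_k)\|}\Big\}$, $\quad\gamma_k=b_k/a_k$.
> 3. The step is *serious* if $\gamma_k=1$ or $\gamma_kA_k(F(x_k)-F(y_k))\ge\rho^2/2$, and *null* otherwise. Set $\theta_k=0$ if it is serious and $\theta_k=a_k/2$ if it is null.
> 4. $z_{k+1}=\operatorname{prox}_{(b_k+\theta_k)h}(z_k+\theta_k\xi_k-b_kg_k)$, $\quad\xi_{k+1}=\dfrac{z_k+\theta_k\xi_k-b_kg_k-z_{k+1}}{b_k+\theta_k}$.
> 5. If serious: $x_{k+1}=y_k$, $\ A_{k+1}=A_k+b_k$, $\ a_{k+1}=b_k\min\{2,\rho/\|z_{k+1}-z_k\|\}$.
> 6. If null: $x_{k+1}=x_k$, $\ A_{k+1}=A_k$, $\ a_{k+1}=a_k/4$.
>
> **Return** whichever of $x_0,x_N$ has the smaller value of $F$.

All query points lie in $\operatorname{dom}h$, and $\xi_k\in\partial h(z_k)$ for all $k$. Call step $k$ *clipped* if $\gamma_k<1$. With $H_k:=h(x^\star)-h(z_k)-\langle\xi_k,x^\star-z_k\rangle\ge0$, define the potential and the surplus
$$\mathcal E_k:=A_k(F(x_k)-F^\star)+\tfrac12\|z_k-x^\star\|^2+\tfrac{a_k}2H_k,\qquad B_k:=\gamma_kA_kD(x_k,y_k)+b_kD(x^\star,y_k).$$
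The one-step inequality uses only convexity.

**Lemma 4.** *For every $k$, we have $a_k\|\nabla f(x_k)+\xi_k\|\le\rho$ and*
$$\frac{\mathcal E_{k+1}-\mathcal E_k+B_k}{\rho^2}+\frac12\log\frac{a_k}{a_{k+1}}\le-\frac15+2\cdot\mathbf 1\{\gamma_k<1\}.\tag{2}$$

Clipped steps with a large surplus pay for themselves, so only the others need counting. Put
$$G_k:=a_k\big(\varepsilon+P(s(x_k))\big),\qquad\sigma_k:=s(x_k)+\frac{\rho}{4a_k},$$
and let $\mathcal K$ be the set of clipped steps with $G_k+B_k<8\rho^2$.

**Lemma 5.**

- (a) *If the output is not an $\varepsilon$-solution, then $N\le5\log(\rho\|v_0\|/\varepsilon)+20|\mathcal K|$.*
- (b) *Every $k\in\mathcal K$ satisfies*
$$r(\sigma_k)\le384\rho,\qquad a_k(\varepsilon+P(\sigma_k))\le104\rho^2,\qquad A_k\le256\,a_k^2\lambda(\sigma_k).$$
- (c) *If $\sigma_k\le S$ for all $k\in\mathcal K$, then $|\mathcal K|\le C(1+\rho^2I_\varepsilon(S))$.*

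**Theorem 6.** *Under Assumption 1, for every $\varepsilon>0$, Algorithm 1 returns an $\varepsilon$-solution whenever*
$$N\ge C\Big(1+\mathcal N_\varepsilon+\log_+\frac{\|v_0\|}{\ell(\tau)R}\Big).$$

The algorithm does not use $\tau$, so the bound holds with $\tau=\tau_\star$. Running the budgets $N=32,64,\dots$ and keeping the best output removes the need to choose $N$.

For $(L_0,L_1)$-smoothness, the bound becomes explicit and can also exploit a gap bound.

**Corollary 7.** *Let $\ell(s)=L_0+L_1s$ with $L_1>0$, let $L:=\ell(\tau)$ and $\varepsilon\le L/L_1^2$, and suppose $F(x_0)-F^\star\le\Delta_0\in(0,\infty]$. Put*
$$\Xi:=\min\{L_1R,\ \log_+(L_1^2\Delta_0/L)\}.$$
*One proximal gradient step with stepsize $e^{-2L_1R}/\ell(\|\nabla f(x_0)\|)$, followed by Algorithm 1 with $A_0=R^2/\Delta_0$, finds an $\varepsilon$-solution in*
$$O\Big(1+R\sqrt{L/\varepsilon}+L_1R\sqrt{\log_+\Xi}\Big)\tag{3}$$
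*iterations.*

## 4 Warm-Started Accelerated Proximal Gradient

### 4.1 Feasible queries

For general $\ell$, the residual $v_0$ can be arbitrarily large. Algorithm 2 replaces the starting pair by one with a controlled residual. Its backtracking uses proximal calls only.

> **Algorithm 2** Warm start
>
> **Require:** $x_0,R,N$ and any $L_-\in(0,\ell(\tau)]$, for example $\ell(0)$.
>
> Set $\rho_0=R/\sqrt N$ and $p_0=x_0$. For $k=0,\dots,8N$:
>
> 1. Let $t_k$ be the largest of $2^{-i}/L_-$, $i=0,1,\dots$, for which $p_{k+1}=\operatorname{prox}_{t_kh}(p_k-t_k\nabla f(p_k))$ satisfies $\|p_{k+1}-p_k\|\le\rho_0$.
> 2. Set $\zeta_{k+1}=(p_k-p_{k+1})/t_k-\nabla f(p_k)\in\partial h(p_{k+1})$.
>
> **Return** the pair $(p_k,\zeta_k)$ minimizing $\|\nabla f(p_k)+\zeta_k\|$ among those with $k\ge1$ and $\|p_k-x_0\|\le3R$.

**Theorem 8.** *Run Algorithm 2, and then run Algorithm 1 from its output with radius $4R$ and the same $N$. This uses at most $9N+2$ first-order calls, all in $\operatorname{dom}h$. It returns an $\varepsilon$-solution whenever $N\ge C(1+\mathcal N_\varepsilon)$.*

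For example, let $L_\star=\ell(\tau_\star)$ and choose $\bar s>0$ with $\ell(\tau_\star+\bar s)\le2L_\star$. Taking $S=\bar s$ in (1) gives
$$O\Big(1+(L_\star R/\bar s)^2+R\sqrt{L_\star/\varepsilon}\Big).$$
This burn-in depends neither on the initial gap nor on the values of $\ell$ beyond $\tau_\star+\bar s$.

### 4.2 Unrestricted queries

If $f$ may be evaluated outside $\operatorname{dom}h$, one can instead warm-start on a penalized problem that gives $f$ and $h$ separate arguments.

**Theorem 9.** *Let $\ell(s)=L_0+L_1s$ with $L_1>0$, let $L:=\ell(\tau)$ and $\varepsilon\le L/L_1^2$. A deterministic method that knows $L,L_1,R,\varepsilon$ and may query $f$ anywhere finds an $\varepsilon$-solution with $O(1+R\sqrt{L/\varepsilon})$ gradients, function values and proximal steps, whatever the initial gap.*

This matches the lower bound $\Omega(R\sqrt{\ell(\tau)/\varepsilon})$ that Anonymous (2026, Theorem 17) proved for deterministic methods with unrestricted queries and $\varepsilon<c\,\ell(\tau)R^2$.

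## 5 Oracle Complexity Lower Bounds

Let $\mathcal P_{\ell,\tau}(R,\Delta_0)$ be the class of instances $(f,h,x_0)$, in all dimensions, that satisfy Assumption 1 together with
$$x_0\in\operatorname{dom}h,\qquad\tau_\star\le\tau,\qquad\operatorname{dist}(x_0,\arg\min F)\le R,\qquad F(x_0)-F^\star\le\Delta_0.$$
Write $\mathcal P_{\ell,\tau}(R)$ when $\Delta_0=\infty$.

A *feasible method* calls the oracle $x\mapsto(f(x),\nabla f(x))$ only at points of $\operatorname{dom}h$. It knows the class and $\varepsilon$, may be randomized, and evaluates $h$ and its proximal map at no cost. The algorithms of Anonymous (2026) make only feasible queries.

Let $T_\varepsilon(\mathcal P)$ be the least number of oracle calls with which some feasible method returns an $\varepsilon$-solution, with probability at least $1/2$, on every instance of $\mathcal P$. The lower bound below holds even if the method knows $h$ completely.

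**Proposition 10.** *There is a universal $C_1$ such that, for every $S>0$ and every $\Delta_0\ge C_1\max\{\varepsilon,P(S)\}$,*
$$1+T_\varepsilon(\mathcal P_{\ell,\tau}(R,\Delta_0))\ge c\min\Big\{\frac{R^2}{r(S)^2},\ R\sqrt{I_\varepsilon(S)}\Big\}.$$

Combining this with Theorem 8 gives the main result.

**Theorem 11.** *There are universal constants $c,C>0$ such that, for every continuous nondecreasing $\ell>0$, every $\tau\ge0$ and all $R,\varepsilon>0$,*
$$c\,(1+\mathcal N_\varepsilon)\le1+T_\varepsilon(\mathcal P_{\ell,\tau}(R))\le C\,(1+\mathcal N_\varepsilon).$$
*The upper bound is attained by a deterministic method.*

**Corollary 12.** *Let $\ell(s)=L_0+L_1s^p$ with $L_0,L_1,p>0$, and let $L:=\ell(\tau)$.*

- (a) *If $p=1$, $\varepsilon\le L/L_1^2$ and $\Delta_0\ge C_1\varepsilon$, then $1+T_\varepsilon(\mathcal P_{\ell,\tau}(R,\Delta_0))$ has exactly the order (3).*
- (b) *If $p\ne1$, then for all $\varepsilon>0$, with constants depending only on $p$,*
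$$1+T_\varepsilon(\mathcal P_{\ell,\tau}(R))\asymp1+R\sqrt{L/\varepsilon}+\begin{cases}R\,(L_1/\varepsilon^{1-p})^{1/(2-p)},&p<1,\\ R^2L_1^{2/p}L^{2-2/p},&p>1.\end{cases}$$

In particular, take $p=1$, $\varepsilon=L/L_1^2$, $L_1R\ge3$ and no gap bound. Feasible methods then need $\Theta(L_1R\sqrt{\log(L_1R)})$ calls, while $O(L_1R)$ unrestricted calls suffice by Theorem 9. The feasibility restriction in Theorem 11 therefore cannot be dropped.

## 6 Conclusion

Formula (1) gives the first-order complexity of feasible methods for convex composite problems under every gradient-dependent curvature bound. For affine $\ell$, the optimal burn-in grows like $\sqrt{\log\log\Delta_0}$ until it saturates, and it disappears when infeasible queries are permitted. Unlike the methods of Anonymous (2026), ours use values of $F$, and we have not optimized the constants. This paper does not determine the complexity with unrestricted queries for general $\ell$, or the optimal burn-in under strong convexity.

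## A Technical Proofs

### A.1 Proof of Lemma 2

Assumption 1 gives $\|\nabla^2f(x)\|\le\lambda(s(x))$. Along a unit-speed line, $s$ is therefore locally Lipschitz with $|s'|\le\lambda(s)$ almost everywhere. Since $r'=1/\lambda$, part (a) follows.

Suppose $\Gamma=\|\nabla f(x)-\nabla f(y)\|>0$ and put $e=(\nabla f(y)-\nabla f(x))/\Gamma$. For $\theta\ge0$,
$$0\le D(x+\theta e,y)=D(x,y)-\theta\Gamma+D(x+\theta e,x).$$
For (b), take $x=x^\star$ and $\theta=r(\Gamma)$. By (a), the last term is at most $\int_0^\theta r^{-1}(u)\,du=Q(\Gamma)$. Hence $D(x^\star,y)\ge\Gamma r(\Gamma)-Q(\Gamma)=P(\Gamma)$.

For (c), put $M=\lambda(s(x)+t)$ and $\theta=t/M\le r(s(x)+t)-r(s(x))$. By (a), the Hessian norm is at most $M$ on $[x,x+\theta e]$. Hence $D(x,y)\ge\Gamma t/M-t^2/(2M)\ge\Gamma t/(2M)$. ∎

### A.2 Proof of Lemma 3

The inequalities in (a) hold because $\lambda$ is nondecreasing, $r$ is concave, $P$ is convex, and $r(0)=P(0)=0$. The identity follows by differentiation. Part (b) follows from $I_\varepsilon(S)=\int_\varepsilon^\infty\Lambda(\min\{\delta,P(S)\})\delta^{-2}d\delta$.

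For (c), if $P(S)>\varepsilon$, the Cauchy–Schwarz inequality gives
$$\Big(\int_\varepsilon^{P(S)}\frac{d\delta}\delta\Big)^2\le\int_\varepsilon^{P(S)}\frac{\Lambda(\delta)}{\delta^2}d\delta\int_0^{P(S)}\frac{d\delta}{\Lambda(\delta)}\le I_\varepsilon(S)\,r(S)^2.$$
Now let $E=\max\{\varepsilon,P(S)\}$. Then $S^2\le2\lambda(S)E$ by (a), and $I_\varepsilon(S)\ge\lambda(S)/E$. Thus $\log_+(\rho S/E)\le\rho S/E\le2\rho\sqrt{I_\varepsilon(S)}$. Adding the bound on $\log(E/\varepsilon)$ proves the second claim. ∎

### A.3 Proof of Lemma 4

We drop the index $k$ and mark index $k+1$ by $+$. Put $m=\nabla f(x)$, $u=z-w$ and $e=b(g-m)$, so that $\|e\|\le\rho/4$.

*The invariant.* The bound $a\|m+\xi\|\le\rho$ holds at $k=0$. Assume it at step $k$. For every $\eta>0$ we have $z=\operatorname{prox}_{\eta h}(z+\eta\xi)$, and both $\operatorname{prox}_{\eta h}$ and $\mathrm{Id}-\operatorname{prox}_{\eta h}$ are nonexpansive. Taking $\eta=a$ and $\eta=b+\theta$ gives
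$$\|u\|\le\rho,\qquad\max\{\|z^+-z\|,\ (b+\theta)\|\xi^+-\xi\|\}\le b\|g+\xi\|\le5\rho/4.$$
In a serious step, $b(g+\xi^+)=z-z^+$. Hence $a^+\|g+\xi^+\|\le\rho$, and also $a^+\ge4b/5$. In a null step, $\|m+\xi^+\|\le\rho/a+5\rho/(2a)\le\rho/a^+$.

*The basic inequality.* Let $V=\frac12\|z-x^\star\|^2+\frac a2H$ and $\mathcal R(p)=\langle g,p-x^\star\rangle+h(p)-h(x^\star)$. We have $bg=z-z^++\theta\xi-(b+\theta)\xi^+$, and
$$\langle\xi^+,z^+-x^\star\rangle=H^++h(z^+)-h(x^\star),\qquad\langle\xi,z^+-x^\star\rangle\le H+h(z^+)-h(x^\star).$$
Both kinds of step satisfy $\theta\le a/2$ and $b+\theta\ge a^+/2$. Therefore
$$b\mathcal R(z^+)\le\langle z-z^+,z^+-x^\star\rangle+\theta H-(b+\theta)H^+\le V-V^+-\tfrac12\|z-z^+\|^2.$$
Since $u/a-m\in\partial h(w)$, we also have $b(\mathcal R(w)-\mathcal R(z^+))\le\langle\gamma u+e,\,z-z^+-u\rangle$. Adding the two bounds and using Young's inequality gives $b\mathcal R(w)\le V-V^++\omega$, where
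$$\omega:=\tfrac12\|\gamma u+e\|^2-\langle\gamma u+e,u\rangle=\tfrac12\|e-(1-\gamma)u\|^2-\tfrac12\|u\|^2\le\tfrac9{32}\rho^2.$$
The definition of $y$ and convexity of $h$ give
$$(A+a)(F(y)-F^\star)\le A(F(x)-F^\star)+a\mathcal R(w)-AD(x,y)-aD(x^\star,y).$$
Multiplying by $\gamma$ and writing $\delta=F(x)-F(y)$, we obtain
$$b(F(y)-F^\star)-\gamma A\delta+B\le V-V^++\omega.$$
Consequently
$$\mathcal E^+-\mathcal E+B\le\begin{cases}\omega-(1-\gamma)A\delta&\text{in a serious step,}\\ \omega+\gamma A\delta&\text{in a null step.}\end{cases}$$

*Unclipped steps.* Let $t=\|u\|/\rho$. Here $\omega/\rho^2\le\frac1{32}-\frac{t^2}2$ and $\|z^+-w\|\le\|e\|$, so $a/a^+\le\max\{\frac12,t+\frac14\}$. Using $\log v\le v-1$, the left side of (2) is at most
$$\tfrac1{32}+\max\{-\tfrac14,\ -\tfrac{t^2}2+\tfrac t2-\tfrac38\}=-\tfrac7{32}<-\tfrac15.$$

*Clipped serious steps.* Here $(1-\gamma)A\delta\ge(1/\gamma-1)\rho^2/2\ge\frac{\rho^2}2\log(1/\gamma)$, and $a/a^+\le5/(4\gamma)$. The left side of (2) is at most $\frac9{32}+\frac12\log\frac54<\frac95$.

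*Null steps.* The left side of (2) is at most $\frac9{32}+\frac12+\log2<\frac95$. ∎

### A.4 Proof of Lemma 5

(a) Both $x_0$ and $x_N$ have gap larger than $\varepsilon$. The identity
$$F(x_0)-F^\star+D(x^\star,x_0)+H_0=\langle v_0,x_0-x^\star\rangle$$
and Lemma 2(b) give $G_0+a_0H_0\le\rho R\le R^2$. Hence $\mathcal E_0\le2R^2$.

Let $N_c$ be the number of clipped steps, and put
$$W=\varepsilon\sum_{k\text{ serious}}b_k+\sum_{k<N}B_k.$$
Summing (2) and using $\mathcal E_N\ge\varepsilon A_N$ yields
$$\frac N5+\frac W{\rho^2}\le\frac{2R^2}{\rho^2}+\frac12\log\frac{a_N}{a_0}+2N_c.$$
After a null step, $G_{k+1}=G_k/4$. After a serious step, $G_{k+1}\le2(\varepsilon b_k+B_k)$ by Lemma 2(b). Thus $\frac34\sum_{k\le N}G_k\le R^2+2W$. Splitting $W=\frac23W+\frac13W$ gives
$$W\ge\tfrac14\sum_{k\le N}G_k+\tfrac13\sum_{k<N}B_k-\tfrac13R^2.$$
Since $\log v\le v/2$,
$$\frac12\log\frac{a_N}{a_0}=\frac12\log\frac{a_N\varepsilon}{\rho^2}+\frac12\log\frac{\rho\|v_0\|}\varepsilon\le\frac{G_N}{4\rho^2}+\frac12\log\frac{\rho\|v_0\|}\varepsilon .$$
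Combining these bounds with $3R^2/\rho^2=N/10$, we get
$$\frac N{10}\le\frac12\log\frac{\rho\|v_0\|}\varepsilon+2N_c-\sum_{k<N}\frac{G_k+B_k}{4\rho^2}\le\frac12\log\frac{\rho\|v_0\|}\varepsilon+2|\mathcal K|.$$

(b) Fix $k\in\mathcal K$ and drop the index. Put $\Gamma=\|g-\nabla f(x)\|=\rho/(4b)$, $t=\rho/(4a)=\gamma\Gamma$ and $\bar s=\max\{s(x),s(y)\}$.

We have $\bar s\ge\Gamma/2=\rho/(8b)$ and $bP(\bar s)\le G+B<8\rho^2$. Hence $r(\bar s)\le2P(\bar s)/\bar s\le128\rho$. Since $\sigma\le3\bar s$, it follows that $r(\sigma)\le384\rho$.

Convexity gives $P(\sigma)\le P(s(x))+t\,r(\sigma)$, so $a(\varepsilon+P(\sigma))\le8\rho^2+96\rho^2$.

Finally, Lemma 2(c) gives $8\rho^2>\gamma AD(x,y)\ge At^2/(2\lambda(\sigma))$, which is the third bound.

(c) Assume $\mathcal K\ne\emptyset$. By monotonicity of $I_\varepsilon$ we may take $S=\max_{k\in\mathcal K}\sigma_k$, so that $r(S)\le384\rho$. For $j\ge1$ let
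$$E_j=2^j\varepsilon,\qquad\alpha_j=104\rho^2/E_j,\qquad\mathcal K_j=\{k\in\mathcal K:\alpha_j\le a_k<2\alpha_j\}.$$
These sets cover $\mathcal K$ by (b). Since $a_k\ge\rho/(4S)$ on $\mathcal K$, the set $\mathcal K_j$ is empty unless
$$j\le J:=10+2\log_+(\rho S/\varepsilon).\tag{4}$$

Let $k<k'$ belong to $\mathcal K_j$. Some step in $[k,k')$ is serious, since otherwise $a_{k'}\le a_k/4<\alpha_j$. The last such step $i$ satisfies $\alpha_j\le a_{k'}\le2b_i$. Therefore $A_{k'}\ge A_k+\alpha_j/2$.

The last element $k$ of $\mathcal K_j$ thus has $A_k\ge(|\mathcal K_j|-1)a_k/4$, and (b) gives
$$|\mathcal K_j|\le1+1024\,a_k\lambda(\sigma_k).\tag{5}$$
Also by (b), $P(\sigma_k)\le\min\{E_j,P(S)\}$. Hence
$$a_k\lambda(\sigma_k)\le208\rho^2\,\frac{\Lambda(\min\{E_j,P(S)\})}{E_j}\le416\rho^2\int_{E_j}^{2E_j}\frac{\Lambda(\min\{\delta,P(S)\})}{\delta^2}d\delta .$$
Summing over $j$ gives $|\mathcal K|\le J+C\rho^2I_\varepsilon(S)$. By Lemma 3(c), $J\le10+772\rho\sqrt{I_\varepsilon(S)}\le C(1+\rho^2I_\varepsilon(S))$. ∎

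### A.5 Proof of Theorem 6

Choose $S$ for which the expression in (1) is at most $2\mathcal N_\varepsilon$. If $N\ge30\cdot384^2R^2/r(S)^2$, then $384\rho\le r(S)$, so $\sigma_k\le S$ on $\mathcal K$.

If the output is not an $\varepsilon$-solution, Lemma 5 gives $N\le5\log_+(\rho\|v_0\|/\varepsilon)+C+CR^2I_\varepsilon(S)/N$. Hence
$$N\le C\Big(1+R\sqrt{I_\varepsilon(S)}+\log_+\frac{\rho\|v_0\|}\varepsilon\Big).\tag{6}$$
Because $\rho\le R$ and $\log_+v\le2\sqrt v$,
$$\log_+\frac{\rho\|v_0\|}\varepsilon\le\log_+\frac{\|v_0\|}{\ell(\tau)R}+2R\sqrt{\ell(\tau)/\varepsilon}.\tag{7}$$
The last term is at most $2R\sqrt{I_\varepsilon(S)}$. Thus (6) contradicts the hypothesis when its constant is large enough. ∎

### A.6 Proof of Corollary 7

*Normalization.* Replace $F(x)$ by $(L_1^2/L)F(x/L_1)$. We may then assume $L=L_1=1$, $\varepsilon\le1$ and $\tau\le1$, so that $\lambda(s)=1+s$ and $r(s)=\log(1+s)$.

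We have $P(e-1)=1$. For $u=r(s)\ge1$, Lemma 3(a) gives $ue^u/4\le P(s)\le ue^u$. Substitute $\delta=P(s)$, for which $d\delta=ue^u\,du$. When $r(S)\ge1$, this shows that $\int_1^{P(S)}\Lambda(\delta)\delta^{-2}d\delta$ lies between $\log r(S)$ and $16\log r(S)$. The rest of $I_\varepsilon(S)$ is at most $e/\varepsilon+4$. Together with Lemma 3(b), this proves
$$I_\varepsilon(S)\asymp1/\varepsilon+\log r(S)\qquad\text{when }r(S)\ge1.\tag{8}$$

*The first step.* Let $t$ be its stepsize and $\bar x$ its result. As in Lemma 2(a), the function $\log\ell(\|\nabla f(\cdot)\|)$ is 1-Lipschitz. Hence $1/t\le e^{3R}$, and $0\preceq\nabla^2f\preceq t^{-1}\mathrm{Id}$ on the ball of radius $R$ about $x^\star$. Nonexpansiveness gives
$$\|\bar x-x^\star\|\le\|x_0-x^\star-t(\nabla f(x_0)-g_\star)\|\le R.$$
The descent lemma therefore applies on $[x_0,\bar x]$, and $F(\bar x)\le F(x_0)$. The subgradient $(x_0-\bar x)/t-\nabla f(x_0)\in\partial h(\bar x)$ gives a residual with $\|v_0\|\le4Re^{3R}$.

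*The main run.* Take $N\ge30(1+R)$, so that $\rho\le R$ and $\rho^2\le R$. For $k\in\mathcal K$, Lemma 5(b) gives $r(\sigma_k)\le384R$ and
$$\frac{R^2}{\Delta_0}\le A_k\le\frac{C\rho^4(1+\sigma_k)}{P(\sigma_k)^2}\le\frac{CR^2(1+\sigma_k)}{P(\sigma_k)^2}.$$
Since $P(\sigma)\ge\sigma/2$ for $\sigma\ge2$, we get $\sigma_k\le2+C\Delta_0$. Hence $r(\sigma_k)\le C(1+\Xi)$.

If the output is not an $\varepsilon$-solution, Lemma 5 with (7) and (8) gives
$$N\le C\big(1+R/\sqrt\varepsilon\big)+\frac{CR^2}N\Big(\frac1\varepsilon+\log_+\Xi\Big).$$
Solving for $N$ proves (3). ∎

### A.7 Proof of Theorem 8

For $p\in\operatorname{dom}h$, the length $\|p-\operatorname{prox}_{th}(p-t\nabla f(p))\|$ tends to zero as $t\downarrow0$, so each search terminates. This length divided by $t$ is nonincreasing in $t$ (Beck, 2017, Theorem 10.9). Hence $\|p_{k+1}-p_k\|\ge\rho_0/2$ whenever $t_k<1/L_-$.

Choose $S$ as in A.5. For $N\ge25R^2/r(S)^2$, there is $S'\le S$ with $r(S')=5\rho_0$. We show that the returned residual is at most $18S'$.

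Since $(8N+1)\rho_0^2/8>R^2$, there is a first $k\le8N$ with
$$\|p_{k+1}-x^\star\|^2>\|p_k-x^\star\|^2-\rho_0^2/8.$$
For this $k$ we have $\|p_k-x^\star\|\le R$, so $\|p_{k+1}-x_0\|\le3R$. Write $u=p_k-p_{k+1}$, $t=t_k$ and $s=s(p_k)$. Monotonicity of $\partial h$ and Lemma 2(b) give
$$\langle u,p_{k+1}-x^\star\rangle\ge t\langle\nabla f(p_k)-g_\star,p_{k+1}-x^\star\rangle\ge t(P(s)-s\rho_0).$$
Expanding $\|p_k-x^\star\|^2$ therefore yields
$$\|u\|^2+2t(P(s)-s\rho_0)<\rho_0^2/8.$$
There are two cases.

- If $t<1/L_-$, then $2t(s\rho_0-P(s))>\rho_0^2/8$. Hence $r(s)\le2P(s)/s<2\rho_0$ and $\rho_0/t<16s\le16S'$.
- If $t=1/L_-$, then $\rho_0/t\le\lambda(0)\rho_0\le S'$ and $P(s)<s\rho_0+L_-\rho_0^2/16$. This forces $r(s)\le4\rho_0$. Otherwise Lemma 3(a) would give $P(s)>2s\rho_0>s\rho_0+4L_-\rho_0^2$.

In both cases Lemma 2(a) gives $s(p_k),s(p_{k+1})\le S'$. Thus
$$\|\nabla f(p_{k+1})+\zeta_{k+1}\|\le2S'+\rho_0/t\le18S'.$$

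The returned point is within $4R$ of $x^\star$, and Algorithm 1 runs with $\rho=4\sqrt{30}\,\rho_0$. By Lemma 3(c),
$$\log_+(\rho\|v_0\|/\varepsilon)\le C+\log_+(\rho_0S'/\varepsilon)\le C+7R\sqrt{I_\varepsilon(S)}.$$
The argument leading to (6), with $4R$ in place of $R$, completes the proof. ∎

### A.8 Proof of Theorem 9

Normalize as in A.6. If $R<1$, Corollary 7 already gives the claim, so assume $R\ge1$. It suffices to find, with $O(R)$ calls, a point $x$ with $\|x-x^\star\|\le3R$ and $F(x)-F^\star\le C$. Corollary 7 with $\Delta_0=C$ then finishes in $O(R/\sqrt\varepsilon)$ iterations.

*A penalized problem.* Define $\tilde F=\tilde f+\tilde h$ by
$$\tilde f(x,y)=f(y)+2\sqrt{1+\|x-y\|^2},\qquad\tilde h(x,y)=h(x)+\|x-x_0\|^2/R^2.$$
One oracle call for these functions costs one corresponding call for $f$ or $h$. We have $\|\nabla_x\tilde f\|\le2$ and
$$\|\nabla^2\tilde f\|\le5+\|\nabla f(y)\|\le7+\|\nabla\tilde f\|.$$
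Let $\psi(x)=h(x)-h(x^\star)+\langle g_\star,x-x^\star\rangle\ge0$. Since $\|g_\star\|\le1$,
$$\tilde F(x,y)-F^\star\ge D(y,x^\star)+\psi(x)+\|x-y\|+\|x-x_0\|^2/R^2,\tag{9}$$
while $\tilde F(x^\star,x^\star)\le F^\star+3$. Thus $\tilde F$ has a minimizer within $8R$ of $(x_0,x_0)$. At that minimizer $\nabla_y\tilde f=0$, so we may take $\tilde\tau=2$ and $\tilde\lambda(s)=9+s$.

*Solving it to accuracy 1.* Apply the first step of A.6 and then Algorithm 1, with radius $8R$ and $A_0=0$. As in A.6, $\log_+(\rho\|v_0\|)=O(R)$.

Subgradients of $\tilde h$ have zero $y$-component. The invariant in Lemma 4 therefore bounds $\|\nabla\tilde f\|$ at the $k$-th iterate by $2+\rho/a_k$. It follows that $\tilde\lambda(\sigma_k)\le13+2\rho/a_k$, and (5) gives $|\mathcal K_j|\le C(1+\alpha_j+\rho)$.

Lemma 5(b) gives $\sigma_k\le9e^{384\rho}$ on $\mathcal K$, so $J\le C(1+\rho)$ in (4). As $\sum_j\alpha_j=104\rho^2$, we obtain $|\mathcal K|\le C(1+\rho^2)\le C(1+R^2/N)$. By Lemma 5(a), a budget $N=O(R)$ produces a 1-solution $(x,y)$.

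*Returning to $F$.* At this point each term on the right of (9) is at most 4. In particular, $\|x-x^\star\|\le3R$. Lemma 2(c) gives $s(y)^2\le8(1+2s(y))$, so $s(y)\le17$. By Lemma 2(a), $s\le18e^4$ on $[y,x]$. Therefore
$$F(x)-F^\star=D(x,x^\star)+\psi(x)\le8+72e^4.\qquad∎$$

### A.9 Proof of Proposition 10

Write $I=I_\varepsilon(S)$ and $M=\min\{R^2/r(S)^2,R\sqrt I\}$. Let $K$ be a large universal constant. The claim is trivial if $M<8K^2$. Otherwise set
$$\rho=KR/\sqrt M,\qquad n=\lfloor M/(4K^2)\rfloor.$$
Then
$$2\rho\sqrt n\le R,\qquad r(S)\le\rho/K,\qquad\rho^2I\ge K^2M.\tag{10}$$
We show that $n-1$ queries do not suffice.

**Step 1: the gap levels.** Let $E=\max\{\varepsilon,P(S)\}$ and $E_j=2^j\varepsilon$, and let $J\ge0$ be the least index with $E_J\ge E$. For $0\le j\le J$, take the points $64E_j(1+i/n_j)$, $1\le i\le n_j$, where
$$n_j=\lfloor c_0\rho^2\Lambda(E_j)/E_j\rfloor,\qquad c_0=1/(100\cdot128^2).$$
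Monotonicity of $\Lambda$ gives $I\le2\sum_{j=0}^J\Lambda(E_j)/E_j$. Lemma 3(c) gives $J+1\le2+2\rho\sqrt I$. The number of points is therefore at least $c_0\rho^2I/2-2-2\rho\sqrt I$, which exceeds $n$ for large $K$ by (10).

Keep any $n$ of the points, $\delta_1>\dots>\delta_n$. They lie in $(64\varepsilon,256E]$. A point $\delta\in(64E_j,128E_j]$ exceeds every smaller point by at least $64E_j/n_j$, so
$$\delta_k-\delta_{k+1}\ge\frac{6400\,\delta_k^2}{\rho^2\Lambda(\delta_k/64)}.\tag{11}$$

Put $s_i=P^{-1}(\delta_i)$ and $c_i=400\delta_i/s_i$ for $1\le i\le n$. Both sequences are decreasing. By Lemma 3(a,b) and (10),
$$r(s_1)^2\le256\cdot2\int_0^E\frac{d\delta}{\Lambda(\delta)}\le256\big(r(S)^2+2/I\big)\le768\rho^2/K^2.$$
For large $K$ it follows that $c_i\le400r(s_1)\le\rho/2$.

**Step 2: the function.** For $(z,t)\in\mathbb R^n\times\mathbb R$, define
$$u_i(z,t)=\max_{0\le\sigma\le s_i}\big\{\sigma(t+c_i+c_iz_i/\rho)-P(\sigma)\big\},\qquad u=\max_{i\le n}u_i\ge0.$$
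If $\sigma_i$ is the maximizer, then $\nabla u_i=\sigma_i(c_ie_i/\rho,1)$ and
$$u_i\ge Q(\sigma_i),\qquad\text{with equality if }\sigma_i<s_i.\tag{12}$$
All slopes, and hence the domain of the conjugate $u^*$, lie in the compact convex set
$$\mathcal C=\{(p,s):p\ge0,\ \|p\|\le s/2,\ s\le s_1\}.$$

Extend $\lambda$ by the value $\lambda(0)$ to negative arguments, and extend $r$ and $P$ by their defining integrals. With $s_\pm=(s\pm\|p\|)/2$, let
$$\Omega(p,s)=4P(s_+)+4P(s_-)\ge0.$$
Then $\nabla\Omega=(\kappa p,T)$, where
$$T=2r(s_+)+2r(s_-),\qquad\kappa=\frac{2(r(s_+)-r(s_-))}{\|p\|}\in\Big[\frac2{\lambda(s_+)},\frac2{\lambda(s_-)}\Big].$$
The Hessian of $\Omega$ has eigenvalues $2/\lambda(s_\pm)$ on the span of $(p,0)$ and $(0,1)$, and eigenvalue $\kappa$ on its orthogonal complement. All of them tend to $2/\lambda(s/2)$ as $p\to0$. So $\Omega$ is $C^2$ and strictly convex. On $\mathcal C$ it satisfies
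$$\nabla^2\Omega\succeq\frac2{\lambda(s)}\mathrm{Id},\qquad\kappa\le\frac2{\lambda(s/4)},\qquad0\le T\le T+\kappa\|p\|\le4r(s).\tag{13}$$

Define
$$\phi(x)=\max_q\{\langle q,x\rangle-u^*(q)-\Omega(q)\}.$$
The maximizer $q=(p,s)\in\mathcal C$ is unique and equals $\nabla\phi(x)$. It is characterized by
$$q\in\partial u(y),\qquad\text{where }y=y(x):=x-\nabla\Omega(q).\tag{14}$$
Moreover, $\phi(x)=u(y)+\langle q,\nabla\Omega(q)\rangle-\Omega(q)$. Since $\Omega$ is convex and nonnegative with $\Omega(0)=0$,
$$0\le u(y(x))\le\phi(x)\le u(x).$$
Monotonicity of $\partial u$ and (13) give
$$\|\nabla\phi(x)-\nabla\phi(x')\|\le\tfrac12\lambda\big(\max\{\partial_t\phi(x),\partial_t\phi(x')\}\big)\|x-x'\|.\tag{15}$$

**Step 3: the chain property.** Let $Z_k=\{(z,0):z_k=\dots=z_n=0\}$. We claim that for $x\in Z_k$, with $y=y(x)$ and $\nu=u(y)$,
$$\nu\ge200\delta_k,\qquad u_i(y)\le\nu-50(\delta_k-\delta_{k+1})\quad\text{for all }i>k.\tag{16}$$

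For $i\ge k$, the coefficient of $\sigma$ in $u_i(y)$ is $c_i-T-c_i\kappa p_i/\rho$. By (13), it lies in $[c_i-4r(s),\,c_i-T]$. In particular $u_i(y)\le s_ic_i=400\delta_i$, which proves (16) if $\nu\ge400\delta_k$. Assume from now on that $\nu<400\delta_k$.

By (14), $q$ is a convex combination of the gradients of the pieces active at $y$. Hence $s$ is a convex combination of their slopes $\sigma_i$, and (12) gives $Q(s)\le\nu$. Convexity of $P$ gives $\sigma r(s)\le P(\sigma)+Q(s)$ for every $\sigma\ge0$. Taking $\sigma=20s_k$ and using $P(20s_k)\le400\delta_k$, we obtain
$$s_kr(s)\le40\delta_k.\tag{17}$$
It follows that $\nu\ge u_k(y)\ge s_k(c_k-4r(s))-\delta_k\ge200\delta_k$, the first part of (16).

Next, every active piece has $\sigma_i\ge s_k/2$:

- If $\sigma_i<s_i$, then $Q(\sigma_i)=\nu>\delta_k\ge Q(s_k)$, so $\sigma_i>s_k$.
- If $\sigma_i=s_i$ and $i\le k$, then $\sigma_i\ge s_k$.
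- If $\sigma_i=s_i$ and $i>k$, then $400\delta_i\ge\nu$, so $P(s_i)\ge\delta_k/2\ge P(s_k/2)$.

Thus $s\ge s_k/2$, and (13) gives $\kappa\le2/\lambda(s_k/8)\le2/\Lambda(\delta_k/64)$.

Suppose $k<n$, and let $\chi(\sigma)=\sigma(c_k-T)-P(\sigma)$. By (13), (17) and $r(s_k)\le2\delta_k/s_k$, on $[0,s_k]$ we have
$$\chi'\ge(400-160-2)\delta_k/s_k\ge100r(s_k).$$
For $i>k$, since $c_i\le c_k$ and $s_i\le s_{k+1}$,
$$u_i(y)\le\chi(s_{k+1})\le\chi(s_k)-100r(s_k)(s_k-s_{k+1})\le\chi(s_k)-100(\delta_k-\delta_{k+1}).$$
On the other hand, $p_k\le s_kc_k/\rho=400\delta_k/\rho$. By (11),
$$\nu\ge u_k(y)\ge\chi(s_k)-\kappa(400\delta_k/\rho)^2\ge\chi(s_k)-50(\delta_k-\delta_{k+1}).$$
This proves (16).

**Step 4: robustness and smoothing.** Let $\phi_k$ be defined like $\phi$, with $\max_{i\le k}u_i$ in place of $u$. It depends only on $z_1,\dots,z_k$ and $t$.

The maps $y(\cdot)$ and $u_i$ are globally Lipschitz. By (16), there is $\eta_0>0$ with the following property for all $k$: if $\operatorname{dist}(x,Z_k)<\eta_0$, then all pieces $i>k$ are inactive at $y(x)$, and $\phi(x)\ge100\delta_k$. At such a point the same $q$ satisfies (14) for the truncated maximum, so $\phi(x)=\phi_k(x)$.

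Let $\tilde\phi$ and $\tilde\phi_k$ be the convolutions of $\phi$ and $\phi_k$ with a smooth probability density supported in the ball of radius $\eta\le\eta_0/2$. They are convex and smooth, and
$$\tilde\phi=\tilde\phi_k>\varepsilon\quad\text{on the open set }\{x:\operatorname{dist}(x,Z_k)<\eta\}.\tag{18}$$
We have $\partial_t\tilde\phi\in[0,s_1]$. By (15) and the uniform continuity of $\lambda\ge\lambda(0)>0$ on compact intervals, for small $\eta$ and all $x$,
$$\|\nabla^2\tilde\phi(x)\|\le\tfrac12\lambda\big(\partial_t\tilde\phi(x)+\lambda(s_1)\eta\big)\le\lambda(\partial_t\tilde\phi(x)).\tag{19}$$

Let $z^\star=(-2\rho,\dots,-2\rho)$. The function $u$ vanishes near $(z^\star,0)$, and $u(0)\le400\delta_1$. For small $\eta$, the function $\tilde\phi\ge0$ therefore vanishes near $(z^\star,0)$, and $\tilde\phi(0)\le401\delta_1\le C_1E$ with $C_1=401\cdot256$.

**Step 5: rotation.** For $U\in\mathbb R^{m\times n}$ with orthonormal columns $U_i$, set
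$$f_U(v,t)=\tau t+\tilde\phi(U^\top v,t),\qquad x_0=0,$$
and let $h$ be the indicator of $\{(v,0):\|v\|\le R\}$. Since $\|\nabla f_U\|\ge\tau+\partial_t\tilde\phi$, inequality (19) gives Assumption 1. By (10), the point $(Uz^\star,0)$ is feasible. It is a minimizer, with value $0$ and gradient $(0,\tau)$. The instance thus belongs to $\mathcal P_{\ell,\tau}(R,\Delta_0)$.

Draw $U$ uniformly. Consider a feasible method with $n-1$ queries, and regard its output, which we may assume feasible, as an $n$-th point. In an auxiliary run, answer the $k$-th query using $\tilde\phi_k$ in place of $\tilde\phi$. The $k$-th point $(v_k,0)$ of that run depends only on the random seed and on $U_1,\dots,U_{k-1}$. Given these, each $U_i$ with $i\ge k$ is uniform on the unit sphere of their orthogonal complement. Hence
$$\mathbb E\sum_{i\ge k}\langle U_i,v_k\rangle^2\le\frac{nR^2}{m-n}.$$
By Markov's inequality and a union bound, with probability at least $1-n^2R^2/(\eta^2(m-n))$ we have $\operatorname{dist}((U^\top v_k,0),Z_k)<\eta$ for all $k\le n$. This probability exceeds $1/2$ for large $m$.

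On this event, (18) and induction show that the true run coincides with the auxiliary run, and that its output has gap larger than $\varepsilon$. Some fixed $U$ therefore makes the method fail with probability greater than $1/2$. Hence $T_\varepsilon\ge n\ge M/(8K^2)$. ∎

### A.10 Proof of Theorem 11

The upper bound is Theorem 8. For the lower bound, the function $S\mapsto r(S)^2\sqrt{I_\varepsilon(S)}$ is continuous and tends to $0$ as $S\downarrow0$. By Lemma 3(c), it tends to $\infty$ as $S\to\infty$. Choose $S$ at which it equals $R$. The two terms in (1) are then equal, so each is at least $\mathcal N_\varepsilon/2$. Now apply Proposition 10 with $\Delta_0=\infty$. ∎

### A.11 Proof of Corollary 12

(a) Corollary 7 gives the upper bound. Normalize as in A.6. Proposition 10 with a sufficiently small $S$ gives $1+T_\varepsilon\ge cR/\sqrt\varepsilon$. This is enough when $\Xi$ is bounded by a universal constant.

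Otherwise choose $S$ with $r(S)=\Xi^{1/4}$. Then
$$C_1\max\{\varepsilon,P(S)\}\le C_1\Xi^{1/4}e^{\Xi^{1/4}}\le e^\Xi\le\Delta_0.$$
Moreover $R^2/r(S)^2\ge R\sqrt\Xi$, and (8) gives $R\sqrt{I_\varepsilon(S)}\ge cR\sqrt{\log\Xi}$. Proposition 10 yields the remaining term of (3).

(b) In this part constants may depend on $p$. We have $\lambda(s)\asymp L+L_1s^p$.

Let $p<1$. Then $r(s)\asymp s/\lambda(s)$ and $P(s)\asymp s^2/\lambda(s)$, so
$$\Lambda(\delta)\asymp L+L_1^{2/(2-p)}\delta^{p/(2-p)}.$$
Put $X=R\sqrt{\Lambda(\varepsilon)/\varepsilon}$. Since $p/(2-p)<1$, we have $R\sqrt{I_\varepsilon(S)}\le CX$ for every $S$. Letting $S\to\infty$ gives $\mathcal N_\varepsilon\le CX$.

Conversely, if $P(S)\ge\varepsilon$, then $R\sqrt{I_\varepsilon(S)}\ge X$. If $P(S)<\varepsilon$, then $r(S)^2\le2\int_0^\varepsilon d\delta/\Lambda(\delta)\le C\varepsilon/\Lambda(\varepsilon)$, so $R^2/r(S)^2\ge cX^2$. Thus $1+\mathcal N_\varepsilon\asymp1+X$.

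Let $p>1$, and put $\bar s=(L/L_1)^{1/p}$. Then $r(\bar s)\asymp\sup_Sr(S)\asymp\bar s/L$, and $I_\varepsilon(\bar s)\asymp\inf_SI_\varepsilon(S)=L/\varepsilon$. Hence $\mathcal N_\varepsilon\asymp(LR/\bar s)^2+R\sqrt{L/\varepsilon}$.

In both cases the claim follows from Theorem 11. ∎
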